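# A SHORT PROOF OF THE COVERAGE BOUND FOR EMPIRICAL LIKELIHOOD RATIO CONFIDENCE REGIONS

Claude

*Autonomous unpublished manuscript*

This paper gives an elementary proof that the convex hull of a random sample is most likely to contain the origin precisely when the direction of an observation is symmetrically distributed. One argument covers all dimensions and reduces the bound to maximizing a polynomial on $[0,1]$.

**1. Introduction.** An empirical likelihood ratio confidence region can cover the true parameter only if the origin lies in the convex hull of the values of the estimating function. Tsao (2004, Theorem 1) found the largest possible probability of this event in dimensions one and two. He showed that it is attained exactly under symmetry of direction, and conjectured the same for every dimension.

The bound in general dimension, for distributions with a density, is a theorem of Wagner and Welzl (2001). The proofs known to us rest either on their theory of $h$-functions or on the upper bound theorem for polytopes. We give a direct proof, including the case of equality, by following one ray through a random cone. It needs no density, no induction on the dimension and no separate treatment of $k=1$ and $k=2$. It also yields the formula of Wendel (1962) for the value of the bound. Earlier work is discussed further in Section 3.

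**2. Main results.** Let $X_1,X_2,\ldots$ be i.i.d. copies of a random vector $X$ in $\mathbb R^k$, $k\ge1$. We call $X$ *continuous* if

$$
P\{u\cdot X=0\}=0\qquad\text{for every }u\ne0. \tag{2.1}
$$

This holds if $X$, or its projection $X^p=X/\|X\|$ on the unit sphere, has a density. In particular, it covers the distributions treated by Tsao (2004). Write $\mathcal H_n$ for the convex hull of $X_1,\ldots,X_n$ and $C_n$ for the cone of their nonnegative linear combinations, with $C_0=\{0\}$. Put

$$
p_n=P\{0\in\mathcal H_n\},\qquad
b(k,n)=1-2^{-(n-1)}\sum_{j=0}^{k-1}\binom{n-1}{j}.
$$

Thus $b(k,n)$ is the probability of at least $k$ heads in $n-1$ tosses of a fair coin.

Fix a vector $e\neq0$. By (2.1), with probability one any $k$ of the vectors $e,X_1,X_2,\ldots$ are linearly independent, and we work on this event. The span of $X_1,\ldots,X_{k-1}$ is then a hyperplane that misses $e$; for $k=1$ it is $\{0\}$. Let $G$ be the mass that the distribution of $X$ gives to the side of this hyperplane containing $e$. The other side has mass $1-G$. Finally, let

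$$
a_n=P\{e\in C_n\},\qquad A=\{e\in C_k\},
$$

and write $E[\,\cdot\,;A]$ for the integral over $A$.

LEMMA 1. *For continuous $X$ and $n\ge k$,*

$$
a_n-a_{n-1}=\binom{n-1}{k-1}E[(1-G)^{n-k};A], \tag{2.2}
$$

$$
a_n-p_n=\binom{n-1}{k-1}E[G^{n-k};A]. \tag{2.3}
$$

PROOF. Since $a_{k-1}=p_k=0$, both identities read $a_k=P(A)$ when $n=k$. Let $n>k$, and follow the ray $e-tX_n$, $t\ge0$, through the full-dimensional cone $K=C_{n-1}$. The ray

- starts in $K$ if and only if $e\in C_{n-1}$;
- meets $K$ if and only if $e\in C_n$;
- lies in $K$ for all large $t$ if and only if $0\in\mathcal H_n$.

The first two statements are immediate. For the third, if the ray eventually lies in the closed cone $K$, then $-X_n\in K$ and so $0\in\mathcal H_n$. Conversely, a convex combination $\sum\lambda_iX_i=0$ has at least $k+1$ positive coefficients, so $-\lambda_nX_n$ is interior to $K$. Then $-X_n$ is also interior to $K$ (if $\lambda_n=0$, then $K=\mathbb R^k$), and the ray eventually lies in $K$.

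Hence the ray enters $K$ from outside with probability $a_n-a_{n-1}$, and leaves $K$ with probability $a_n-p_n$. By convexity it does each at most once.

An entry or exit occurs on a facet of $K$. Every facet is the cone $F_I$ generated by $\{X_i:i\in I\}$ for some set $I\subset\{1,\ldots,n-1\}$ of size $k-1$. For any $I$ of this size, the ray meets $F_I$ if and only if $e$ is a nonnegative combination of $X_n$ and the $X_i$, $i\in I$. All $k$ coefficients are then positive. So the ray crosses $F_I$ at a relative interior point, which lies on no other $F_J$, and passes from the side containing $e$ to the opposite side.

This crossing is an entry into $K$ exactly when the other $n-k$ generators of $K$ all lie on the side opposite to $e$. It is an exit exactly when they all lie on the side of $e$. Conditioning on $X_n$ and the $X_i$, $i\in I$, we see that entry and exit through $F_I$ have probabilities $E[(1-G)^{n-k};A]$ and $E[G^{n-k};A]$, respectively. Sum over the $\binom{n-1}{k-1}$ choices of $I$. $\square$

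The next lemma is needed only for the case of equality. It is due to Rousseeuw and Struyf (2004). Like them, we use the theorem of Cramér and Wold (1936) that a distribution on $\mathbb R^k$ is determined by the masses of all half-spaces.

LEMMA 2. *If $X$ is continuous and $P\{u\cdot X>0\}=1/2$ for every $u\ne0$, then $X^p$ is symmetric with respect to $0$.*

PROOF. Let $\xi$ be the last coordinate of $X$ and let $Z=X/\xi$. For $u\ne0$, subtract $P\{\xi<0,\ u\cdot Z<0\}$ from both sides of $P\{u\cdot X>0\}=P\{\xi<0\}$ to get

$$
P\{\xi>0,\ u\cdot Z>0\}=P\{\xi<0,\ u\cdot Z>0\}.
$$

This is also true for $u=0$. The last coordinate of $Z$ is $1$, so every event $\{v\cdot Z>c\}$ has the form $\{u\cdot Z>0\}$. By the Cramér–Wold theorem, $Z$ has the same distribution given $\xi>0$ as given $\xi<0$. Thus $\operatorname{sign}\xi$ is a fair sign independent of $Z$, and $X^p=(\operatorname{sign}\xi)Z/\|Z\|$ is symmetric. $\square$

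THEOREM 1. *Let $n>k\ge1$, and let $U_1,\ldots,U_n$ be independent and uniform on the unit sphere in $\mathbb R^k$. For every continuous $X$ in $\mathbb R^k$,*

$$
P\{0\in\mathcal H_n\}\le b(k,n)=P\{0\in\operatorname{conv}(U_1,\ldots,U_n)\}. \tag{2.4}
$$

*Equality holds if and only if $X^p$ is symmetric with respect to $0$.*

PROOF. Recall the negative binomial series $\sum_{m\ge k}\binom{m-1}{k-1}(1-g)^{m-k}=g^{-k}$ for $0\le g\le1$, where both sides are infinite at $g=0$. Summing (2.2) over all indices gives

$$
E[G^{-k};A]=\lim_{m\to\infty}a_m\le1. \tag{2.5}
$$

In particular, $G>0$ almost surely on $A$. Summing (2.2) only up to $n$ and subtracting (2.3) gives

$$
p_n=E[G^{-k}\varphi_n(G);A], \tag{2.6}
$$

where

$$
\varphi_n(g)=\sum_{m=k}^n\binom{m-1}{k-1}g^k(1-g)^{m-k}-\binom{n-1}{k-1}g^n .
$$

The $m$th summand is the probability that a coin with heads probability $g$ shows its $k$th head on toss $m$. The sum is therefore the binomial tail $P\{\operatorname{Bin}(n,g)\ge k\}$, whose derivative is $n\binom{n-1}{k-1}g^{k-1}(1-g)^{n-k}$. Hence

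$$
\varphi_n'(g)=n\binom{n-1}{k-1}g^{k-1}\{(1-g)^{n-k}-g^{n-k}\},
$$

and $\varphi_n$ has its unique maximum on $[0,1]$ at $g=1/2$. There the subtracted term cancels the last summand, leaving $\varphi_n(1/2)=b(k,n)>0$. Now (2.5) and (2.6) give $p_n\le b(k,n)$.

Suppose that $X^p$ is symmetric. Then $G=1/2$. Also $P(A)=2^{-k}$, because the $2^k$ sign patterns of the coordinates of $e$ in the basis $X_1^p,\ldots,X_k^p$ are equally likely. So (2.6) gives $p_n=b(k,n)$. This applies in particular to the uniform distribution on the sphere, which completes the proof of (2.4).

Conversely, suppose that $p_n=b(k,n)$. Then equality holds in (2.5), and $G=1/2$ almost surely on $A$. Neither condition involves $n$, so (2.6) gives $p_m=b(k,m)$ for every $m>k$. A sample lying in the half-space $\{x:u\cdot x>0\}$ does not have $0$ in its convex hull. Therefore, for $u\ne0$,

$$
(P\{u\cdot X>0\})^m\le1-p_m=1-b(k,m)\le m^k2^{1-m}. \tag{2.7}
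$$

Taking $m$th roots and letting $m\to\infty$ gives $P\{u\cdot X>0\}\le1/2$. The same holds for $-u$, so by (2.1) this probability equals $1/2$. Lemma 2 finishes the proof. $\square$

Now let $X$ be the value, at the true parameter, of a $k$-dimensional estimating function, and suppose that it is continuous. The empirical likelihood ratio at that parameter is positive if and only if $0$ is a convex combination of $X_1,\ldots,X_n$ with positive weights. Up to a null set, this is the event $\{0\in\mathcal H_n\}$. The coverage probability of the confidence region thus increases to $p_n$ as the threshold on $-2$ times the log likelihood ratio tends to infinity. By Theorem 1, $b(k,n)$ bounds all such coverage probabilities. No smaller bound is possible, as the mean of the uniform distribution on the sphere shows.

**3. Concluding remarks.** Formula (2.6) explains why the answer in every dimension resembles the answer on the line. It writes $p_n$ as the integral of $\varphi_n$ against a measure on $[0,1]$ that has mass at most one and does not depend on $n$. For $k=1$, the polynomial is $\varphi_n(g)=1-g^n-(1-g)^n$, which is the function maximized in the one-dimensional argument of Tsao (2004).

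A reader interested only in $k=2$ can bypass both lemmas. Let $W=P\{\det(X_1,X_2)>0\mid X_1\}$. Almost surely, $0\notin\mathcal H_n$ if and only if some sample vector, necessarily unique, has all the others on its left. This gives $1-p_n=nE[W^{n-1}]$, the formula of Efron (1965) on which Tsao's proof is based. Exchanging $X_1$ and $X_2$ shows that $EW=1/2$. By Jensen's inequality, $1-p_n\ge n2^{1-n}$ for $n\geq3$, with equality if and only if $W=1/2$ almost surely. This condition holds under symmetry. Conversely, it does not involve $n$, so by (2.7) it forces every half-circle to have mass $1/2$ under the distribution of $X^p$. Comparing two overlapping half-circles then shows that antipodal arcs have equal mass.

Some continuity assumption is necessary. If $X$ is uniform on a segment in the plane centered at $0$, then $p_n=1-2^{1-n}>b(2,n)$.

To conclude, we describe the relation to earlier proofs. Wagner and Welzl (2001) proved the bound for absolutely continuous distributions, with equality exactly when every hyperplane through the origin bisects the distribution. They lift the distribution to $\mathbb R^{k+1}$ and associate with it a continuous function $h$ on $[0,1]$ whose moments give the $p_n$. They then establish that $h(t)=h(1-t)$ and that $h(t)\le\frac{k+1}{2}\min(t,1-t)^k$, and integrate. Hayakawa, Lyons and Oberhauser (2023) extended the inequality from this case by smoothing. Leroux (2023, Theorem 6), following a suggestion of Wagner and Welzl, derived the inequality from Gale duality, the upper bound theorem of McMullen (1970) and a limit of face numbers of cyclic polytopes.

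Several ideas used here come from this circle of work. Computing the probability of a facet by conditioning on its generators goes back to Rényi and Sulanke (1963) and Efron (1965). Counting the facets through which a line enters and leaves is central to Welzl (2001) and to Wagner and Welzl (2001). Bounding a weighted count by recognizing it as a probability, as in (2.5), is in the spirit of Clarkson (1993) and Gärtner and Welzl (2001). What appears to be new is the use of a ray directed by the last observation, and the resulting formula (2.6). With this formula, the construction and pointwise estimation of $h$ are replaced by the fact that $a_m\le1$.
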